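\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\half}{\tfrac{1}{2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On global convergence of coordinate descent\\ from a random
initial point for distance geometry\\ with sparse random data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate descent has been observed to find global minimizers of
distance geometry problems on which other local methods fail. In this
work, a global recovery theorem is proved for cyclic coordinate descent
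on the squared stress, in the true dimension and without anchors or
spectral initialization. The $n$ unknown points form a bounded cloud in
$\R^d$, with $d$ fixed, whose limit distribution gives no mass to
hyperplanes. Each point measures its exact distance to $\lceil
n^\gamma\rceil$ random points, for any fixed $\gamma\in(0,1)$. Each
iteration minimizes globally with respect to one point, which during
the first cycle uses only its own measurements. The initial
configuration is Gaussian noise whose variance is determined by the
mean squared distance. With probability tending to one, a single cycle
in random order recovers the cloud with vanishing mean squared error,
and $O(\log(1/\varepsilon))$ cycles locate every point with precision
$\varepsilon$, up to an isometry. The proof rests on a monotonicity
property of reflections.
\end{abstract}

\section{Introduction} \label{introduction}

A coordinate descent (CD) method can afford to solve its subproblems
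globally, since they have few variables. It is much less clear whether
this helps to solve the whole problem globally. Amaral, Andreani,
Birgin, Marcondes, and Mart\'{\i}nez~\cite{aabmm} developed high-order
CD methods with this motivation and applied them to the recovery of
points $y_1,\dots,y_n\in\R^d$ from some of their distances~$d_{ij}$.
They minimized the squared stress
$\sum(\|x_i-x_j\|^2-d_{ij}^2)^2$ of~\cite{takane}, moving one point at
a time. Helped by reflections of single points, CD reached global
minimizers more often than gradient and Newton methods. The theory
in~\cite{aabmm} concerns stationarity, as does the analysis of the
related method of~\cite{nakata}, and gives no reason for such behavior.

The squared stress may have non-global local minimizers even if all the
distances are known~\cite{cmrb,song}. For complete data, they disappear
when the points are allowed to move in dimension
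$2(d+1)$~\cite{doubling} and, in fact, in dimension
$d+1$~\cite{yanzhao}. For randomly sampled distances, recovery has been
proved for semidefinite programming~\cite{tasissa} and for nonconvex
methods that start close to the solution or from a spectral
estimate~\cite{ghosh,lisun,smith}. Under incoherence assumptions, the
best of these results need $O(n\log n)$ distances. We are not aware of
a previous recovery theorem for the minimization of the squared stress
with sparse data, in dimension~$d$, from a random initial point.

In this paper we prove such a theorem for CD
(Theorem~\ref{main}). We assume that the cloud is bounded and that its
limit distribution gives no mass to hyperplanes. Each point has a list
of exact distances to $m=\lceil n^\gamma\rceil$ random points, where
$\gamma\in(0,1)$ is arbitrary. The points are visited cyclically in a
random order, and in the first cycle each one uses only its own list.
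The initial configuration is Gaussian, with the variance that minimizes
the expected stress. Then, with probability tending to one, the mean
squared error after \emph{one} cycle is at most $m^{-1/5}$. The
subsequent cycles converge to the true configuration, up to an
isometry, at a linear rate that does not depend on~$n$.

The mechanism is the following. With the chosen variance, the points
that have not been visited tell point~$i$ its correct distance to the
center of the cloud, and nothing else. So, the first subproblems have
almost a whole sphere of solutions, and their global minimizers are
very sensitive to the points already visited. This sensitivity
amplifies the accidental correlation, of order $n^{-1/2}$, between the
initial configuration and the true one. The difficulty is that this
correlation is far below the sampling noise, of order $m^{-1/2}$, and
must be amplified in all $d$ directions. We show that, for every
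hyperplane through the origin, the average cost of reflecting a visited
point is essentially increasing. This cost bounds from below the
smallest singular value of the correlation matrix.

Growth of a small initial correlation also underlies the analysis of
randomly initialized phase retrieval~\cite{ccfm} and of
zero-temperature spin dynamics on dense random graphs~\cite{gns}. Our
other tools are Edgeworth expansions as they are used for the
bootstrap~\cite{br,hall}, the cocoercivity of convex
gradients~\cite{bh}, and the potential argument for fictitious
play~\cite{ms}.

The rest of the paper has seven sections. Section~\ref{background}
collects facts on minimization over spheres, and Section~\ref{cda}
states the algorithm. The limit form of the first subproblems is
studied in Section~\ref{limit}, and Section~\ref{beginning} shows that
the first few points organize themselves correctly. Convergence and
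complexity are proved in Section~\ref{complexity}. The scope of the
result is discussed in Section~\ref{discussion}, and
Section~\ref{concl} contains the conclusions.\\

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of
vectors and the Frobenius norm of matrices and tensors, and $\sigma(M)$
for the smallest singular value of~$M$. For a unit vector $e$,
$O_e=I-2ee^T$. The letters $c$ and $K$ denote positive constants that
do not depend on $n$ and may change from line to line. The notation
$\tO$ hides constant powers of $\log n$. We always take $n$ large
enough, and ``w.h.p.'' means with probability tending to one.

\section{Background on minimization over spheres} \label{background}

If $z^*$ is a global minimizer of $\phi(z)=z^TAz-2v^Tz$ on a sphere of
positive radius centered at the origin, there exists $\mu\in\R$ such
that
\begin{equation} \label{trs}
P=A+\mu I\succeq0,\qquad Pz^*=v,\qquad
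\phi(z)-\phi(z^*)=(z-z^*)^TP(z-z^*)
\end{equation}
for all $z$ on the sphere; see~\cite{more}. We also need a continuous
form of the isolation principle of~\cite{mvv}.

\begin{teo} \label{isolation}
Let $\phi$ be continuous on a compact subset of
$\{z\in\R^d : \|z\|\le2\}$. Let $D(\xi)$ be the diameter of the set of
points at which $\phi(z)-2\xi^Tz$ is within $\varepsilon$ of its
minimum. Then, the integral of $D$ over a cube of side $h\ge1$ is at
most $Kh^d\sqrt\varepsilon$. In particular, the minimizer is unique for
almost every $\xi$.
\end{teo}

\begin{pro}
Let $z(\xi)$ be a minimizer, $e$ a coordinate vector, and
$\tau=\sqrt\varepsilon$. If $z$ is an $\varepsilon$-minimizer at $\xi$,
adding the optimality inequalities at $\xi$ and $\xi\pm\tau e$ gives
\[
e^Tz(\xi-\tau e)-\tau/2\le e^Tz\le e^Tz(\xi+\tau e)+\tau/2 .
\]
The integral of $e^T[z(\xi+\tau e)-z(\xi-\tau e)]$ over a segment
parallel to $e$ is at most $8\tau$. Summing over the coordinates
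completes the proof.
\end{pro}

\begin{defi}
Let $y$ be a bounded random vector, nonzero almost surely, with
$\Sigma=\E[yy^T]\succ0$. A pair of random vectors $(y,x)$ is admissible
if $\|x\|=\|y\|$ almost surely. Its moments are $M=\E[yx^T]$ and
$C=\E[xx^T]$.
\end{defi}

For any matrix $M$, symmetric matrix $C$, and unit vector $e$, define
\begin{equation} \label{Je}
J_e(M,C)=\|Me\|^2-\|(I-ee^T)Ce\|^2 .
\end{equation}
Note that $\sigma(M)^2\ge\min_eJ_e$. For an admissible pair, $4J_e$ is
the mean increase of $x^TCx-2y^TMx$ when $x$ is replaced by $O_ex$.

\begin{teo} \label{notflat}
If the moments of an admissible pair satisfy $J_e\ge0$ for every unit
vector $e$, then $C\succ0$.
\end{teo}

\begin{pro}
Suppose that $Ce_0=0$ with $\|e_0\|=1$. Then $Me_0=0$. For a unit
vector $u\perp e_0$ and $e=e_0\cos\alpha+u\sin\alpha$, we have
$J_e=(\|Mu\|^2-\|Cu\|^2)\sin^2\alpha+O(\alpha^4)$. Thus,
$M^TM\succeq C^2$, and the sum $\|M\|_*$ of the singular values of $M$
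is at least $\tr C$. So, for a suitable orthogonal $O$,
$\E\|y-Ox\|^2=2\tr C-2\|M\|_*\le0$. Then $\Sigma=OCO^T$ is singular,
which is a contradiction.
\end{pro}

\begin{teo} \label{rigid}
Let $(y,x)$ be an admissible pair with $M$ nonsingular. Suppose that,
almost surely, $x$ minimizes $z^TCz-2y^TMz$ subject to $\|z\|=\|y\|$.
Then, $y=Ox$ almost surely for some orthogonal matrix $O$.
\end{teo}

\begin{pro}
Since $M$ is nonsingular, the least eigenvalue $\lambda_1$ of $C$ is
positive. By (\ref{trs}), $\mu x=M^Ty-Cx$ for a bounded random variable
$\mu\ge-\lambda_1$. Write $y=MC^{-1}x+q$, so that $\E[qx^T]=0$, and let
$Q=\E[qq^T]$ and $Z=MC^{-1}M^T=\Sigma-Q$. Then,
\[
\E[\mu xx^T]=M^TM-C^2 \quad\mbox{and}\quad \E[\mu xq^T]=M^TQ .
\]
Using these identities and $C^2\succeq\lambda_1C$, we obtain
\[
0\le\E\left[(\mu+\lambda_1)\|q-QM^{-T}x\|^2\right]
\le\E[\mu\|q\|^2]+\lambda_1\tr Q-\|Q\|^2 .
\]
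Therefore, as $\|x\|=\|y\|$,
\begin{align*}
\|M\|^2-\|C\|^2=\E[\mu\|y\|^2]
&=\|Z\|^2-\|M\|^2+2\tr(ZQ)+\E[\mu\|q\|^2]\\
&\ge\|\Sigma\|^2-\|M\|^2-\lambda_1\tr Q .
\end{align*}
So, $G:=\|\Sigma\|^2-2\|M\|^2+\|C\|^2\le\lambda_1\tr Q$. On the other
hand, $O=Z^{-1/2}MC^{-1/2}$ is orthogonal and, with $C'=OCO^T$, we have
$\|M\|^2=\tr(ZC')$. Hence,
\[
G=\|\Sigma-C'\|^2+2\tr(QC')\ge\|\Sigma-C'\|^2+2\lambda_1\tr Q .
\]
It follows that $Q=0$ and $Z=\Sigma=C'$. Thus, $y=MC^{-1}x=Ox$.
\end{pro}

\section{Coordinate descent algorithm} \label{cda}

Fix $d\ge1$ and $\gamma\in(0,1)$. For each $n$, consider points
$y_1,\dots,y_n\in\R^d$, with empirical distribution $\pi_n$ and
covariance matrix $\Sigma_n$, and let $d_{ij}=\|y_i-y_j\|$.

\begin{assump} \label{acloud}
We have $\sum_iy_i=0$ and $\|y_i\|\le1$ for all $i$. The distributions
$\pi_n$ converge weakly to a distribution $\pi$ that gives zero mass to
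every affine hyperplane.
\end{assump}

The position and the radius of the cloud are normalizations. The
assumption implies that $\Sigma_n\to\Sigma\succ0$. By compactness, it
also implies that, for every $\varepsilon>0$, there exists
$\vartheta>0$ such that, for large $n$,
\begin{equation} \label{slab}
\pi_n\{y : |u^Ty-a|\le\vartheta\|u\|\}\le\varepsilon
\quad\mbox{for all } u\ne0 \mbox{ and } a\in\R .
\end{equation}

\begin{assump} \label{adata}
Each point $i$ has a list $N_i$ of $m=\lceil n^\gamma\rceil$ indices.
All the entries of all the lists are independent and uniform in
$\{1,\dots,n\}$. The distances $d_{ij}$ with $j\in N_i$ are known.
\end{assump}

A list may contain repetitions or its own index, and sums over $N_i$
count multiplicities. The problem is
\begin{equation} \label{problem}
\mbox{Minimize } f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j\in N_i}
\left(\|x_i-x_j\|^2-d_{ij}^2\right)^2,\qquad x_1,\dots,x_n\in\R^d .
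\end{equation}

\noindent
\textbf{Algorithm~\ref{cda}.1.} Let $\lambda>0$ be given.

\begin{description}
\item[Step 1.] Number the points in a uniformly random order. Draw
  independent vectors $x_i^0\sim N(0,\lambda I_d)$ and set
  $x_i\leftarrow x_i^0$ for all $i$.
\item[Step 2.] (First cycle.) For $i=1,\dots,n$, replace $x_i$ by a
  global minimizer of
  \begin{equation} \label{sub}
  \phi_i(z)=\frac1m\sum_{j\in N_i}\left(\|z-x_j\|^2-d_{ij}^2\right)^2 .
  \end{equation}
\item[Step 3.] (Subsequent cycles.) For $i=1,\dots,n$, replace $x_i$ by
  a global minimizer of $f$ with respect to $x_i$. Repeat Step~3.
\end{description}

Ties are broken by any fixed measurable rule. We denote by $x^\ell$ the
configuration after $\ell$ cycles. Each subproblem is a generalized
trust-region problem, whose global solution reduces to a small
eigendecomposition and a scalar equation~\cite{bsl,more}. In the terms
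of~\cite{aabmm}, Step~3 uses the fourth-order model, which is exact, and
always accepts its unregularized minimizer.

\begin{assump} \label{ascale}
The parameter $\lambda$ does not depend on the lists or on the random
choices of Step~1, and $|(d+2)\lambda-\tr\Sigma_n|\le m^{-1/2}$.
\end{assump}

\noindent
\textbf{Remark.} The mean of all the squared distances is
$2\tr\Sigma_n$. So, by Chebyshev's inequality, $n$ additional random
distances provide a suitable $\lambda$ w.h.p. The expected value of
$f(x^0)$ is, up to a positive factor and an additive constant,
$(d+2)\lambda^2-2\lambda\,\frac{n}{n-1}\tr\Sigma_n$. Thus,
Assumption~\ref{ascale} asks for the best scaling of a Gaussian
configuration.\\

Let us expand one term of (\ref{sub}). Let $y$ be the true position of
the point that moves, and let $y'$ and $x'$ be the true and current
positions of a member of its list. Put $\delta=\|z\|^2-\|y\|^2$,
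$\beta=\|x'\|^2-\|y'\|^2+2y^Ty'$, and
\[
\Psi_y(y',x')=(\Psi_1,\Psi_2,\Psi_3)
=\left(x',\;x'x'^T+\half\beta I,\;\half\beta x'\right).
\]
Then, up to a term that does not depend on $z$,
\begin{equation} \label{expand}
\tfrac14\left(\|z-x'\|^2-\|y-y'\|^2\right)^2
=\tfrac14\delta^2-\delta\,z^T\Psi_1+z^T\Psi_2z-2z^T\Psi_3 .
\end{equation}
We call $\pi_n\otimes N(0,\lambda I)$ the \emph{reference law} of
$(y',x')$. Under this law,
\begin{equation} \label{meanzero}
\E\Psi_y=\left(0,\;\half[(d+2)\lambda-\tr\Sigma_n]I,\;0\right)=O(m^{-1/2}).
\end{equation}
So, on average, the unvisited points contribute essentially only the
term $\delta^2$.

Let $k=\lceil6/\gamma\rceil+1$. Let $F(y,x)$ be the vector formed by
all the tensors $y^{\otimes a}\otimes x^{\otimes b}$ with $a+b\le3k$,
and let $\bar F$ be its mean under the reference law. In the analysis
of the first cycle we write $x_j$ for $x_j^1$ and
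$\delta_j=\|x_j\|^2-\|y_j\|^2$, and we define
\[
\psi_i(z,y)=\Big(1-\frac in\Big)\left(\|z\|^2-\|y\|^2\right)^2
+\frac1n\sum_{j\le i}\left(\|z-x_j\|^2-\|y-y_j\|^2\right)^2 .
\]
Assumptions~\ref{acloud}--\ref{ascale} are in force from now on.

\begin{teo} \label{basic}
W.h.p., for all $i$, we have $\|x_i^0\|\le\log n$, $\|x_i\|\le K$,
\begin{equation} \label{partial}
\sum_{j\le i}F(y_j,x_j^0)=i\bar F+\tO(\sqrt i),
\end{equation}
and, if $i<n$,
\begin{equation} \label{greedy}
\psi_i(x_{i+1},y_{i+1})\le\min_{\|z\|\le1}\psi_i(z,y_{i+1})+\tO(m^{-1/2}).
\end{equation}
\end{teo}

\begin{pro}
The first bound is a Gaussian tail bound. After truncation,
(\ref{partial}) follows from Hoeffding's inequalities for independent
variables and for sampling without replacement~\cite{hoeffding}.

As long as all the current positions have norm at most $\log n$, the
same inequalities show that the average over the next list of any
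monomial of degree at most four in $(y',x')$ is within $\tO(m^{-1/2})$
of its average over all the points, except with probability $n^{-2}$.
Then, $\phi_i(x_i)\le\phi_i(0)$ and (\ref{partial}) give
$\|x_i\|^4\le K(1+\frac1n\sum_{j<i}\|x_j\|^4)$. By induction and
Gronwall's inequality, $\|x_i\|\le K$ for all $i$. Finally, by
(\ref{expand}), (\ref{meanzero}), and (\ref{partial}), the functions
$\phi_{i+1}$ and $\psi_i(\cdot,y_{i+1})$ differ on bounded sets by a
constant plus $\tO(m^{-1/2})$. This proves (\ref{greedy}).
\end{pro}

\section{Reflections in the limit subproblem} \label{limit}

Inequality (\ref{greedy}) says nothing about the direction of $x_{i+1}$
while $i/n$ is of order $m^{-1/2}$. In that range the sampling noise
must be kept in the model.

For fixed $y$ and $y'$, a linear form $\langle u,\Psi_y(y',x')\rangle$
is a cubic polynomial in $x'$. Inspecting its terms of degree three,
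two, and one, we see that
\begin{equation} \label{nondeg}
\mbox{the coefficients of its nonconstant part have norm at least } c\|u\| .
\end{equation}
So, under the reference law, the covariance of $\Psi_y$ lies between
$cI$ and $KI$. Let $y\sim\pi_n$ and, given $y$, let
$\omega=(\Xi,\xi)$ be a centered Gaussian vector with the covariance of
$(\Psi_2,\Psi_3)$. For $\theta=(M,C,b)$, with $C$ symmetric and
$b\in\R^d$, define
\[
v=M^Ty+b,\qquad \phi_\theta(z)=z^TCz-2v^Tz .
\]
In this section $z$ denotes the almost surely unique solution of
\begin{equation} \label{limsub}
\mbox{Minimize } \phi_\theta(z)+z^T\Xi z-2\xi^Tz
\mbox{ subject to } \|z\|=\|y\| .
\end{equation}
Adding a multiple of $I$ to $C$ does not change $z$. We define
\[
\cB(\theta)=\E F(y,z) \quad\mbox{and}\quad
\cE_e(\theta)=\E\left[\phi_\theta(O_ez)-\phi_\theta(z)\right].
\]
The map $\cB$ is an average of Gaussian convolutions of bounded
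functions. Thus, its derivatives of order at most two are bounded by
$K$.

An orthogonal matrix $O$ acts by $(y,x)\mapsto(y,Ox)$, and so it acts
isometrically on $F$, on $\Psi_y$, and on $\theta$, with
$O\theta=(MO^T,OCO^T,Ob)$. The law of $\omega$ is invariant. Hence,
$\cB$ is \emph{equivariant}, that is, $\cB(O\theta)=O\cB(\theta)$.

\begin{teo} \label{coco}
For every $\theta$ and every unit vector $e$, with $w=e^Tz$,
\[
\|\E[wy]\|^2+\|(I-ee^T)\E[wz]\|^2+(\E w)^2\le K\cE_e(\theta).
\]
\end{teo}

\begin{pro}
Let $-\Phi(\theta)$ be the expected optimal value of (\ref{limsub}).
The function $\Phi$ is convex and invariant, and its gradient
$(2\E[yz^T],-\E[zz^T],2\E z)$ is $K$-Lipschitz. By invariance and
cocoercivity~\cite{bh},
\[
2\cE_e(\theta)
=\langle\theta-O_e\theta,\nabla\Phi(\theta)-\nabla\Phi(O_e\theta)\rangle
\ge K^{-1}\|\nabla\Phi(\theta)-O_e\nabla\Phi(\theta)\|^2 .
\]
Expanding the right-hand side gives the result.
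\end{pro}

The next theorem is the source of the amplification. It exploits the
fact that a global minimizer jumps from one side of the sphere to the
other. Its constant does not depend on the size of $\theta$.

\begin{teo} \label{jump}
For every $\varepsilon>0$ there exists $c>0$ such that, for large $n$,
all $\theta$, and all unit vectors $e$,
\[
\E(e^Tz)^2\ge\varepsilon \quad\mbox{implies}\quad
\cE_e(\theta)\ge c\min\{\sigma(M),\sigma(M)^2\}.
\]
\end{teo}

\begin{pro}
Write $\sigma=\sigma(M)$ and $w=e^Tz$. Constants may depend on
$\varepsilon$. Points with $y=0$ play no role. For the others, let
$P=C+\Xi+\mu I$ be given by (\ref{trs}). The last identity in
(\ref{trs}), applied at $O_ez$, gives
\begin{equation} \label{crude}
\cE_e\ge4\E[w^2e^TPe]-K .
\end{equation}
Shift $C$ so that its least eigenvalue is zero, with unit eigenvector
$e_0$. Then $\mu\ge-\|\omega\|$, and $e_0^TPz=e_0^T(v+\xi)$ gives
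$|e_0^Tv|\le|\mu|+2\|\omega\|$. Hence,
$e^TPe\ge|e_0^Tv|-5\|\omega\|$. By (\ref{slab}) and (\ref{crude}),
$\cE_e\ge c\sigma-K$. This proves the result for large $\sigma$. So, we
may assume that $0<\sigma\le K$ and that $\cE_e\le1$.

Now $\E[w^2e^TPe]\le K$. By Markov's inequality, there exists
$c_1\in(0,1)$ such that the event $\{|w|\ge c_1,\ e^TPe\le K,\
\|\omega\|\le K\}$ has probability at least $c_1$. Shift $C$ again, so
that $e^TCe=0$. On this event $|\mu|\le K$. Therefore, $C\succeq-KI$,
and there is a set $\mathcal Y$ with $\pi_n(\mathcal Y)\ge c_1$ such
that, for each $y\in\mathcal Y$, some vector $z_y$ satisfies
\begin{equation} \label{zy}
\|z_y\|=\|y\|,\qquad |e^Tz_y|\ge c_1,\qquad \|Cz_y-v\|\le K .
\end{equation}

Let $z^+=z$, and let $z^-$ solve (\ref{limsub}) with $O_e\theta$ in
place of $\theta$ and the same $(y,\omega)$. Call the two objective
functions $\phi^+$ and $\phi^-$. Given $y$, their optimal values have
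the same law, and $O_ez^-$ has the law of $z^+$. Thus,
\begin{equation} \label{coupled}
\cE_e=\E[\phi^+(z^-)-\phi^-(z^-)]=\E[\phi^+(z^-)-\phi^+(z^+)]
=\E[(z^--z^+)^TP(z^--z^+)] .
\end{equation}
The last integrand is nonnegative. We will bound it on a bounded set of
values of $\omega$, where the density of $\omega$ is bounded below
uniformly in $y$.

Let $T$ be a large constant and let $\|\Xi-T(I-ee^T)\|\le1$. The
matrices $A^+=C+\Xi$ and $A^-=O_eCO_e+\Xi$ have least eigenvalue in
$[-K,1]$, and their other eigenvalues are at least $T-K$. The
corresponding unit eigenvectors $e^\pm$ may be chosen with
$\|e^\pm-e\|\le K/\sqrt T\le c_1/10$. For $y\in\mathcal Y$, put
$D=A^+-\lambda_{\min}(A^+)I$ and $\xi_*=Dz_y-v$. By (\ref{zy}),
$\|\xi_*\|\le K+T$. If $\|\xi-\xi_*\|\le1$, then $P=D+\nu I$ with
$\nu\ge0$, and
\[
(D+\nu I)z^+=Dz_y+\xi-\xi_* .
\]
So, the norm of the component of $z^+$ orthogonal to $e^+$ exceeds that
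of $z_y$ by at most $2/T$. We fix $T$ so large that this implies
$|(e^+)^Tz^+|\ge c_1/2$.

Let $l^+=(e^+)^T(v+\xi)$ and $l^-=(e^-)^T(O_ev+\xi)$. By (\ref{trs}),
$\nu\ge|l^+|$, and $(e^\pm)^Tz^\pm$ has the sign of $l^\pm$ when
$l^\pm\neq0$. Consequently, if $l^+l^-<0$, then
$\|z^+-z^-\|\ge c_1/2-c_1/5$ and
\begin{equation} \label{gain}
(z^--z^+)^TP(z^--z^+)\ge c_1^2|l^+|/16 .
\end{equation}
Write $\xi=\xi'+\tau e$ and $\xi_*=\xi_*'+\tau_*e$ with
$\xi',\xi_*'\perp e$. Then $l^\pm=(e^Te^\pm)(\tau-\tau^\pm)$, where
\[
\tau^--\tau^+=y^TM\left(\frac{e^+}{e^Te^+}-\frac{O_ee^-}{e^Te^-}\right)
+\mbox{a term that does not depend on } y .
\]
The inner product of $e$ with the vector in parentheses equals $2$.

For each $\Xi$, the pairs $(y,\xi')$ with $y\in\mathcal Y$ and
$\|\xi'-\xi_*'\|\le1/4$ form a bounded set of measure at least $c$ for
the product of $\pi_n$ and Lebesgue measure. By (\ref{slab}) and
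Fubini's theorem, there is a constant $\vartheta>0$, with
$\vartheta\sigma\le1/4$, such that $|\tau^+-\tau^-|>\vartheta\sigma$ on
at least half of this set. For such a pair, $|\tau^+-\tau_*|\le1/4$,
because $l^+$ vanishes at $\xi_*$. Hence, (\ref{gain}) holds on the
interval of length $\vartheta\sigma$ that starts at $\tau^+$ and points
to $\tau^-$. Integrating in $\tau$, $(y,\xi')$, and $\Xi$, we deduce
from (\ref{coupled}) that $\cE_e\ge c\sigma^2$.
\end{pro}

\section{The beginning of the first cycle} \label{beginning}

We measure time by $s=i\sqrt m/n$, and we write
\[
i(s)=\lfloor sn/\sqrt m\rfloor,\qquad
L=\exp\big((\log n)^{2/3}\big),\qquad \rho=\sqrt{m/n}.
\]
Note that $L=n^{o(1)}$ exceeds every power of $\log n$, and that
$i(L)=o(n)$. The state after $i$ iterations is
\[
\Theta_i=\frac{\sqrt m}n\Big(\sum_{j\le i}F(y_j,x_j)
+\sum_{j>i}F(y_j,x_j^0)-n\bar F\Big).
\]
Given a state $\Theta$ at time $s$, we define $\theta=(M,C,b)$ by
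letting $M$, $C-\lambda sI$, and $b$ be the components of $\Theta$ that
correspond to $yx^T$, $xx^T$, and $\half(\|x\|^2-\|y\|^2)x$.

The initial state has size $\tO(\rho)$, which may be much smaller than
the error made by replacing (\ref{sub}) with (\ref{limsub}). The next
theorem shows that this error is equivariant, apart from a term that is
small compared with $\rho$.

\begin{teo} \label{ode}
There exists $a>0$ such that, with $\chi=n^{-a}$, we have
$\rho\le\chi$ and the following holds w.h.p. There is a Lipschitz curve
$\Theta(s)$, $0\le s\le L$, with $\Theta(0)=\Theta_0$ and
$\|\Theta(s)-\Theta_{i(s)}\|\le\chi\rho$, such that, for almost every
$s$,
\begin{equation} \label{theode}
\dot\Theta=\cB(\theta)-\bar F+\cR_s(\Theta)+O(\chi\rho).
\end{equation}
Each $\cR_s$ is equivariant, bounded by $\chi$, and $\chi$-Lipschitz on
a ball centered at the origin that contains the curve. Moreover,
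$\max_{i\le i(L)}\delta_i^2=o(m^{-1/2})$.
\end{teo}

\begin{pro}
We regard the set of pairs $(y,x^0)$ as given at the outset, and we
disclose the identity of point $i+1$ and its list at iteration $i+1$.
This point is uniform among the unvisited ones, and its list is a fresh
sample. We stop the process at $i(L)$, or earlier if a visited point
has norm greater than $2$ or if $\|\Theta_i\|>KL$.

Condition on the past and on $y_{i+1}=y$. Let $S=(S_1,S_2,S_3)$ be
$m^{-1/2}$ times the sum of $\Psi_y$ over the list. By (\ref{expand}),
$x_{i+1}$ minimizes
\begin{equation} \label{scaled}
\tfrac14\sqrt m\,\delta^2-\delta\,z^TS_1+z^TS_2z-2z^TS_3 .
\end{equation}
The mean $\bar S$ of $S$ is an affine function of $\Theta_i$, and
$\|\bar S\|\le KL$ by (\ref{meanzero}). Moreover, $\bar S_3=M^Ty+b$ and
$\bar S_2-C$ is a multiple of $I$. The terms of $S$ have bounded
variance and size $\tO(1)$. So, by Bernstein's inequality,
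$\|S-\bar S\|\le\log n$, except with probability $e^{-c\log^2n}$. In
that case $\|x_{i+1}\|\le2$. Together with (\ref{partial}), this shows
that w.h.p.\ the process is not stopped early. Let $z_m(S)$ minimize
(\ref{scaled}) subject to $\|z\|\le2$.

\emph{Characteristic functions.} Let $\varphi(u)$ be the characteristic
function of $\Psi_y$ at a uniformly chosen point of the current
configuration. Its covariance is bounded below and its fourth moments
are bounded. So, $|\varphi(u)|\le e^{-c\|u\|^2}$ for $\|u\|\le c_1$,
where $c_1>0$ is a constant. Under the reference law, the
characteristic function has modulus at most $1-c$ for $\|u\|\ge c_1$.
This follows from (\ref{nondeg}), using van der Corput's estimate for
polynomial phases~\cite{stein} for large $u$ and compactness for the
remaining $u$. By Hoeffding's inequality and a grid of polynomial size,
w.h.p.\ the characteristic function of the initial configuration is
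within $o(1)$ of the reference one, for all $y$ and all
$\|u\|\le n^4$. Moving $o(n)$ points changes it by $o(1)$. Hence,
\begin{equation} \label{cramer}
|\varphi(u/\sqrt m)|^m\le e^{-c\log^2n}
\quad\mbox{for } \log n\le\|u\|\le n^4 .
\end{equation}

\emph{Edgeworth expansion.} Let $\mathsf c_l[u]$ be the cumulant of
order $l$ of $\langle u,\Psi_y\rangle$. For $l\le k$, it is a
polynomial in the moments $\bar F+\Theta/\sqrt m$, where
$\Theta=\Theta_i$. Let $p_\Theta$ be the function whose Fourier
transform is
\[
\exp\left(\mathrm i\langle u,\bar S\rangle-\half\mathsf c_2[u]\right)
\sum_{j=0}^k\frac1{j!}
\Big(\sum_{l=3}^k\frac{\mathrm i^l\,\mathsf c_l[u]}{l!\,m^{l/2-1}}\Big)^j .
\]
By Taylor's theorem, for $\|u\|\le\log n$ this expression differs from
$\varphi(u/\sqrt m)^m$ by $\tO(m^{(1-k)/2})=\tO(n^{-3})$. Let $S'$ be
the sum of $S$ and an independent $N(0,n^{-6}I)$ vector. By
(\ref{cramer}) and Fourier inversion, the density of $S'$ is uniformly
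within $n^{-2}$ of the bounded function $p_\Theta$. Both have
negligible mass outside a cube of side $4\log n$. Except with
negligible probability, $z_m(S)$ is an $\tO(n^{-3})$-minimizer of the
problem defined by $S'$. So, Theorem~\ref{isolation}, applied in the
variable $S_3$, gives $\E\|z_m(S)-z_m(S')\|=\tO(n^{-3/2})$. Therefore,
\begin{equation} \label{drift}
\E F(y,z_m(S))=B_y(\Theta)+O(1/n),\qquad
B_y(\Theta):=\int F(y,z_m(S))\,p_\Theta(S)\,dS .
\end{equation}
The map $B_y$ is equivariant, because so are $\bar S$, the cumulants,
and, almost everywhere, $z_m$.

\emph{Passing to the sphere.} Let $p_\Theta^0$ be the Gaussian density
with mean $\bar S$ and the reference covariance. For $\|\Theta\|\le KL$,
the function $p_\Theta-p_\Theta^0$ and its derivative with respect to
$\Theta$ have $L^1$ norm $O(L/\sqrt m)$. Now let $\|S\|\le L^2$, let
$z=z_m(S)$, and let $\hat z$ be a point of norm $\|y\|$ closest to $z$.
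Then $\|z-\hat z\|^2\le|\delta|$, and comparing the values of
(\ref{scaled}) at $z$ and $\hat z$ gives
$\sqrt m\,\delta^2\le KL^2\|z-\hat z\|$. Thus,
\[
\delta^2\le K(L^2/\sqrt m)^{4/3}=o(m^{-1/2}),\qquad
\|z-\hat z\|\le K(L^2/\sqrt m)^{1/3}.
\]
Moreover, $\hat z$ minimizes $z^TS_2z-2z^TS_3$ on the sphere up to an
error $KL^2\|z-\hat z\|\le n^{-c}$. By Theorem~\ref{isolation},
replacing $z_m$ by the minimizer on the sphere changes the integral
against $p_\Theta^0$, or against its derivative, by at most $n^{-c}$.
Finally, the distribution of the unvisited points is within
$L/\sqrt m$ of $\pi_n$ in total variation. So, the average of $B_y$
over the unvisited points is $\cB+\cR_s$, where $\cR_s$ has the stated
properties if $a$ is small.

\emph{Summation.} We have
$\Theta_{i+1}-\Theta_i=\frac{\sqrt m}n[F(y_{i+1},x_{i+1})-F(y_{i+1},x^0_{i+1})]$.
Define $\Theta(s)$ as $\Theta_0$ plus the integral of
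$\cB-\bar F+\cR$ along the piecewise constant process. By
(\ref{drift}), Azuma's inequality, and (\ref{partial}),
\[
\|\Theta(s)-\Theta_{i(s)}\|
=\tO\Big(\frac{\sqrt m}n\sqrt{i(L)}\Big)+O(L/n)
=\tO(\rho\sqrt L\,m^{-1/4}).
\]
This is at most $\chi\rho$ if $a$ is small. Since $\cB+\cR_s$ is
Lipschitz, (\ref{theode}) follows.
\end{pro}

From now on in this section, $\theta(s)=(M(s),C(s),b(s))$ refers to the
curve $\Theta(s)$. We write $\Theta^\circ$ for $\Theta$ minus its
average over the orthogonal group. In particular, $C^\circ$ is the
traceless part of $C$.

\begin{teo} \label{seed}
There exist $\iota,c>0$ such that, w.h.p., at time $s_1=\iota\log n$,
\[
\min_eJ_e\ge\rho^2n^c,\qquad \|b\|=\tO(\rho),\qquad
\|\Theta^\circ\|\le\rho\chi^{-1/4}.
\]
\end{teo}

\begin{pro}
An equivariant map sends invariant vectors to invariant vectors. So,
$\|\cR_s(\Theta)^\circ\|\le\chi\|\Theta^\circ\|$ and
$\|\dot\Theta^\circ\|\le K\|\Theta^\circ\|+K\chi\rho$. Since
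$\Theta_0=\tO(\rho)$, we have $\|\Theta^\circ\|\le\rho\chi^{-1/4}$ on
$[0,s_1]$ if $\iota$ is small.

Let us linearize (\ref{limsub}) at $(v,C)=0$, for fixed $y$. By
invariance under $-I$, $\E z$ is odd in $v$, $\E[zz^T]$ is even in $v$,
and $\xi$ is independent of $\Xi$. By full invariance, $\xi$ is
isotropic and the derivative of $\E z$ with respect to $v$ has the form
$\kappa(y)I$. Gaussian integration by parts gives
$\kappa(y)=\E[\xi^Tz]/\E\|\xi\|^2$. Comparing $z$ with $-z$ and with
$\|y\|\xi/\|\xi\|$, we get $\xi^Tz\ge\|y\|(\|\xi\|-\|\Xi\|)_+$. So,
$c\|y\|\le\kappa(y)\le K$. Put $\Gamma=\E[\kappa(y)yy^T]\succeq cI$ and
$g=\E[\kappa(y)y]$. On $[0,s_1]$, up to errors $O(\rho\chi^{1/2})$,
equation (\ref{theode}) gives
\[
\dot M=\Gamma M+gb^T,\qquad
\dot C^\circ=-\nabla_C^2\Phi(0)[C^\circ],\qquad \dot b=0 .
\]
Since $\Phi$ is convex, $C^\circ$ and $b$ remain $\tO(\rho)$. The
matrix $\widehat M=M+\Gamma^{-1}gb^T$ satisfies
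$\widehat M(s_1)=e^{s_1\Gamma}[\widehat M(0)+O(\rho\chi^{1/2})]$, where
\[
\frac{\widehat M(0)}{\rho}=\frac1{\sqrt n}\sum_{j=1}^n
\left(y_j+\half(\|x_j^0\|^2-\|y_j\|^2)\Gamma^{-1}g\right)(x_j^0)^T .
\]
The terms are independent and centered, with bounded moments. As in
(\ref{nondeg}), the inner product of the $j$th term with a matrix $U$
has variance at least $c\|U^Ty_j\|^2$. By the central limit theorem,
every subsequential limit law of $\widehat M(0)/\rho$ is a
nondegenerate Gaussian. Hence, w.h.p.\
$\sigma(\widehat M(0))\ge\rho/\log n$, and so
$\sigma(M(s_1))\ge\rho n^c$ for some $c>0$. The result follows from
$J_e\ge\sigma(M)^2-\|C^\circ\|^2$.
\end{pro}

The singular values of $M$ grow at different rates, so the
linearization may fail long before the smallest one becomes
significant. Reflections allow us to go on.

\begin{teo} \label{growth}
W.h.p., $\sigma(M(s))\ge cs$ for all $s\in[\sqrt L,L]$.
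\end{teo}

\begin{pro}
We argue deterministically on the events of Theorems~\ref{ode}
and~\ref{seed}. For a unit vector $e$ and $s\in[s_1,L]$, define the
nondecreasing functions
\[
H_e(s)=J_e(s_1)+\frac14\int_{s_1}^s\cE_e,\qquad
A(s)=\rho+\max_{[s_1,s]}\|\Theta-O_e\Theta\| .
\]
We first prove that $J_e\ge H_e/2$. By equivariance, the last two terms
of (\ref{theode}) contribute at most $K\chi A$ to the derivative of
$\Theta-O_e\Theta$. The $b$-component of $\cB$ is zero, because
$\|z\|=\|y\|$. So, by Theorem~\ref{coco} and the Cauchy--Schwarz
inequality,
\[
\|\theta-O_e\theta\|\le K\big(A(s_1)+\sqrt{LH_e}+L\chi A\big).
\]
Also, $\|\cB(\theta)-O_e\cB(\theta)\|\le K\|\theta-O_e\theta\|$. We
integrate once more and use $L^2\chi\to0$ and Theorem~\ref{seed}. This
gives
\begin{equation} \label{cone}
A\le KL^2\chi^{-1/4}\sqrt{H_e},\qquad
|e^Tb|\le\tO(\rho)+KL\chi A\le n^{-c}\sqrt{H_e}.
\end{equation}
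Let $u=(I-ee^T)Ce$ and $w=e^Tz$. A direct calculation gives
\[
\phi_\theta(O_ez)-\phi_\theta(z)=4w(y^TMe+e^Tb-u^Tz).
\]
Since $\|Me\|,\|u\|\le KA$, differentiating (\ref{Je}) and using
Theorem~\ref{coco} yields
\begin{align*}
\dot J_e&=2\E[w(y^TMe-u^Tz)]+O(\chi A^2)
=\half\cE_e-2(e^Tb)\E w+O(\chi A^2)\\
&\ge\tfrac14\cE_e-K(e^Tb)^2-K\chi A^2 .
\end{align*}
By (\ref{cone}), the integral of the last two terms is $o(H_e)$,
uniformly in $e$ and $s$. Thus, with $H=\min_eH_e$,
\begin{equation} \label{JH}
\sigma(M(s))^2\ge\min_eJ_e(s)\ge H(s)/2>0 \quad\mbox{on } [s_1,L].
\end{equation}

By (\ref{theode}), $\dot M=\E[yz^T]+O(\chi)$ and
$\dot C=\E[zz^T]+O(\chi)$. Averaging in time, we see that
$(M(s),C(s))/s$ is within $o(1)$ of the moments of a pair $(y,x)$ with
$y\sim\pi_n$ and $\|x\|=\|y\|$. Weak limits of such pairs are
admissible, with $y\sim\pi$. By (\ref{JH}), Theorem~\ref{notflat}, and
compactness, there is a constant $c_0\in(0,1)$ such that
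$c_0sI\preceq C(s)\preceq2sI$ on $[s_1,L]$.

Let $\Lambda=4/c_0$ and $s_1\le s\le L/\Lambda$. For every $e$, the
integral of $\E w^2$ over $[s,\Lambda s]$ is at least
$4s-2s-o(s)\ge s$. As $\E w^2\le1$, we have $\E w^2\ge1/(2\Lambda)$ on
a set of times of measure at least $s/2$. By Theorem~\ref{jump} and
(\ref{JH}),
\begin{equation} \label{epoch}
H(\Lambda s)\ge cs\min\big\{H(s),\sqrt{H(s)}\big\}.
\end{equation}
Since $H(s_1)\ge1/n$ and $cs_1\ge1$, we get
$H(\Lambda^ls_1)\ge\min\{1,\Lambda^{l(l-1)/2}/n\}$. So, $H\ge1$ after
$O(\sqrt{\log n})$ applications of (\ref{epoch}). From then on,
$h(s)=H(s)/s^2$ satisfies $h(\Lambda s)\ge c\sqrt{h(s)}$. After
$O(\log\log n)$ further applications, $h$ is bounded below by a
constant, and it remains so. This happens at a time
$\exp(O(\sqrt{\log n}))<\sqrt L$. The result follows from (\ref{JH}).
\end{pro}

\begin{teo} \label{nucleus}
W.h.p., there exist $i_2\in[i(\sqrt L),i(L)]$ and an orthogonal matrix
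$O$ such that $\sum_{j\le i_2}\|Ox_j-y_j\|^2=o(i_2)$.
\end{teo}

\begin{pro}
Let $\bar M=M/s$, $\bar C=C/s$, $G=\|\bar C\|^2-2\|\bar M\|^2$, and
\[
\Delta=G-\E\min_{\|z\|=\|y\|}\left(z^T\bar Cz-2y^T\bar Mz\right).
\]
We have $\|b\|\le\tO(\rho)+KL\chi\le1$. So, the solution of
(\ref{limsub}) attains the minimum above up to a mean error $O(1/s)$.
By (\ref{theode}), $s\dot G=-2\Delta+o(1)$ on $[\sqrt L,L]$. Since $G$
is bounded and the integral of $1/s$ over this interval tends to
infinity, $\Delta(s_2)\le o(1)$ at some $s_2\in[\sqrt L,L]$.

As in the previous proof, any limit of $(\bar M(s_2),\bar C(s_2))$
consists of the moments of an admissible pair. For this pair,
$G=\E[x^T\bar Cx-2y^T\bar Mx]$ and $\Delta\le0$, while $\bar M$ is
nonsingular by Theorem~\ref{growth}. By Theorem~\ref{rigid}, $y=Ox$.
Finally, let $i_2=i(s_2)$. By (\ref{partial}), the averages of
$y_jx_j^T$, $x_jx_j^T$, and $y_jy_j^T$ over $j\le i_2$ are within
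$o(1)$ of $\bar M(s_2)$, $\bar C(s_2)$, and $\Sigma$. These three
averages determine the average of $\|Ox_j-y_j\|^2$, which completes the
proof.
\end{pro}

\section{Convergence and complexity} \label{complexity}

We measure the errors by
\[
\dist_2(x)^2=\min_{\mathcal T}\frac1n\sum_i\|\mathcal Tx_i-y_i\|^2,
\qquad
\dist_\infty(x)=\min_{\mathcal T}\max_i\|\mathcal Tx_i-y_i\|,
\]
where $\mathcal T$ runs over the isometries of $\R^d$. We first show
that the few points of Theorem~\ref{nucleus} guide all the others.

\begin{teo} \label{onecycle}
W.h.p., $\dist_2(x^1)^2\le m^{-1/5}$.
\end{teo}

\begin{pro}
Let $\zeta=\tO(m^{-1/2})$ be a common bound for the sampling errors
below, and write $r_{jl}=\|x_j-x_l\|^2-d_{jl}^2$. For $i\le n/2$, put
$t=i/n$ and
\[
\alpha_i=\frac1n\sum_{j\le i}\delta_j^2,\qquad
Q_i=\frac1{n^2}\sum_{j,l\le i}r_{jl}^2,\qquad
V_i=(1-t)\alpha_i+\half Q_i .
\]
Let $O_i$ be an orthogonal matrix that minimizes
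$\sum_{j\le i}\|v_j\|^2$, where $v_j=O_ix_j-y_j$. By (\ref{greedy}),
\[
n(V_{i+1}-V_i)\le\psi_i(x_{i+1},y_{i+1})
\le\psi_i(O_i^Ty_{i+1},y_{i+1})+\zeta
=\frac1n\sum_{j\le i}(\delta_j-2y_{i+1}^Tv_j)^2+\zeta .
\]
The last sum, with its factor $1/n$, is at most $Kt$. By
(\ref{partial}), its conditional mean given the past is at most
$\alpha_i+\beta_i+\zeta$, where
$\beta_i=\frac4n\sum_{j\le i}v_j^T\Sigma_nv_j$. We apply Azuma's
inequality to all the partial sums, stopping if some $\|x_j\|$ exceeds
the bound of Theorem~\ref{basic}. W.h.p., for all $i'\le i\le n/2$,
\begin{equation} \label{Vsum}
V_i\le V_{i'}+K\zeta t+\frac1n\sum_{i'\le j<i}(\alpha_j+\beta_j).
\end{equation}

We bound $\beta_i$ by a standard Procrustes calculation;
compare~\cite{tu}. Let $i\ge i_2$. Let $X$ and $Y$ have rows
$(O_ix_j)^T$ and $y_j^T$, $j\le i$, and let $U=X+Y$ and $Z=X-Y$. The
matrix $X^TY$ is symmetric positive semidefinite. So, $U^TZ$ is
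symmetric, $U^TU\succeq Y^TY=i(\Sigma_n+o(1))$, and
\[
\|XX^T-YY^T\|^2=\tfrac14\|UZ^T+ZU^T\|^2\ge\half\tr(U^TU\,Z^TZ).
\]
On the other hand, $r_{jl}=\delta_j+\delta_l-2(XX^T-YY^T)_{jl}$, whence
\[
\tfrac2n\|XX^T-YY^T\|\le\sqrt{Q_i}+2\sqrt{t\alpha_i}.
\]
It follows that
\begin{equation} \label{Verr}
\frac1i\sum_{j\le i}\|v_j\|^2\le KV_i/t^2 .
\end{equation}
If $V_i/t^2$ is smaller than a suitable constant, (\ref{Verr}) gives
$U^TU\succeq3.6\,i\Sigma_n$. In that case,
\begin{equation} \label{contract}
\alpha_i+\beta_i\le\alpha_i+\frac{(\sqrt{Q_i}+2\sqrt{t\alpha_i})^2}{1.8\,t}
\le\frac{3Q_i}{4t}+K\alpha_i\le\Big(\frac3{2t}+K\Big)V_i .
\end{equation}

Let $t_2=i_2/n$. We have $\zeta=o(t_2)$ and, by Theorems~\ref{ode}
and~\ref{nucleus}, $V_{i_2}=o(t_2^2)$. As long as (\ref{contract})
holds, (\ref{Vsum}) and Gronwall's inequality give
\[
V_i\le K(t/t_2)^{3/2}(V_{i_2}+\zeta t_2)=o(t^{3/2}t_2^{1/2}).
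\]
This is $o(t^2)$. So, by induction, the bound holds up to
$i_3=\lfloor n/2\rfloor$, and $V_{i_3}\le\sqrt L\,m^{-1/4}$.

For the second half of the cycle, keep the matrix $O_{i_3}$ in the
definition of $v_j$, and let $A_i=\frac1n\sum_{j\le i}\|v_j\|^2$. For
$i\ge i_3$, since all the points are bounded,
$\psi_i(O_{i_3}^Ty_{i+1},y_{i+1})\le KA_i$ and
\[
\psi_i(x_{i+1},y_{i+1})
\ge\frac1{2n}\sum_{j\le i_3}(\delta_{i+1}-2v_{i+1}^Ty_j)^2-KA_i
\ge c\|v_{i+1}\|^2-KA_i .
\]
By (\ref{greedy}), $\|v_{i+1}\|^2\le K(A_i+\zeta)$. Hence, by
(\ref{Verr}), $A_n\le K(A_{i_3}+\zeta)\le m^{-1/5}$.
\end{pro}

For the remaining cycles, let $W_{ii}=0$ and, for $i\ne j$, let
$2mW_{ij}$ be the number of occurrences of $j$ in $N_i$ plus that of
$i$ in $N_j$. Then $f=\frac1n\sum_{i,j}W_{ij}r_{ij}^2$. Let
$\hat y_j=(1,y_j)\in\R^{d+1}$, and let $\Pi$ be the matrix whose
entries are all $1/n$. Fix an integer $B$ and split $\{1,\dots,n\}$
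into $B$ intervals $I_1,\dots,I_B$ of almost equal length. The scalar
and matrix Bernstein inequalities~\cite{tropp}, applied to the $nm$
entries of the lists, show that w.h.p., for all $i$ and $l$,
\begin{equation} \label{graph}
\sum_{j\in I_l}W_{ij}\le\frac2B,\qquad
\sum_jW_{ij}\hat y_j\hat y_j^T\succeq cI,\qquad
\|W-\Pi\|_{\mathrm{op}}\le m^{-1/3},
\end{equation}
where $c$ does not depend on $B$. The next two theorems are
deterministic consequences of (\ref{graph}), for a large enough
constant $B$. After applying an isometry to $x$, we write
\[
v_i=x_i-y_i,\qquad h_i=(\|x_i\|^2-\|y_i\|^2,\,-2v_i)\in\R^{d+1}.
\]
Let $e_\ell$ be the least value of $\frac1n\sum_i\|h_i\|^2$ over all
the isometric copies of $x^\ell$.

\begin{teo} \label{smoothing}
Suppose that (\ref{graph}) holds and $\ell\ge1$. Then
$e_{\ell+1}\le Ke_\ell$. Moreover, after a common isometry, both
$x^{\ell+k}$ and $x^{\ell+k+1}$ satisfy $\max_i\|v_i\|^2\le Ke_\ell$.
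\end{teo}

\begin{pro}
Apply to all the iterates the isometry that defines $e_\ell$. We have
\[
r_{ij}=h_i^T\hat y_j+\hat y_i^Th_j-2v_i^Tv_j,\qquad
\|v_i\|^2=h_i^T\hat y_i\le\sqrt2\,\|h_i\| .
\]
Suppose that $x_i$ has just been updated, and let
$N^2=\sum_jW_{ij}\|h_j\|^2$. Moving $x_i$ to $y_i$ would produce the
residuals $\hat y_i^Th_j$. So, by global optimality,
$\sum_jW_{ij}r_{ij}^2\le2N^2$. By (\ref{graph}), it follows that
$\|h_i\|\le K(N+\sqrt{\|h_i\|N})$. Thus, $\|h_i\|^2\le K_1N^2$, where
$K_1$ does not depend on $B$. If $u^l$ is the vector of the numbers
$\|h_i\|^2$ at $x^l$, this says that
\begin{equation} \label{submean}
u_i^{l+1}\le K_1\Big(\sum_{j<i}W_{ij}u_j^{l+1}+\sum_{j>i}W_{ij}u_j^l\Big).
\end{equation}
Take $B\ge4K_1$. By (\ref{submean}) and (\ref{graph}), the sum of
$u^{l+1}$ over an interval is at most its sum over the preceding
intervals plus $\sum_ju_j^l$. So, $\sum_iu_i^{l+1}\le2^B\sum_iu_i^l$,
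which proves the first claim.

Let $U_j=\sum_{l=j}^{k+1}u^{\ell+l}$. By (\ref{submean}),
$U_{j+1}\le2K_1WU_j$ componentwise, so $U_k\le(2K_1W)^kU_0$. Expand
$W^k=(\Pi+(W-\Pi))^k$. The matrix $W-\Pi$ has absolute row and column
sums at most $3$, so every product that contains $\Pi$ has entries
$O(1/n)$. The remaining product has entries at most $m^{-k/3}\le1/n$.
Hence, each component of $U_k$ is at most $K$ times the mean of $U_0$,
which is at most $Ke_\ell$.
\end{pro}

\begin{teo} \label{local}
Suppose that (\ref{graph}) holds. There exists a constant
$\varepsilon_0>0$ such that $\dist_\infty(x^\ell)\le\varepsilon_0$
implies $ce_\ell\le f(x^\ell)\le Ke_\ell$. If $\ell\ge1$ and, after a
common isometry, both $x^\ell$ and $x^{\ell+1}$ satisfy
$\max_i\|v_i\|\le\varepsilon_0$, then
\[
f(x^\ell)-f(x^{\ell+1})\ge\frac cn\|x^{\ell+1}-x^\ell\|^2
\quad\mbox{and}\quad f(x^{\ell+1})\le(1-c)f(x^\ell).
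\]
\end{teo}

\begin{pro}
Apply to $x^\ell$ the isometry that defines $\dist_2(x^\ell)=:D$. Then
$\sum_iv_i=0$ and $\sum_iv_iy_i^T$ is symmetric. Since
$\Sigma_n\succeq cI$, this isometry is within $K\varepsilon_0$ of the
one that defines $\dist_\infty$, so $\max_i\|v_i\|\le K\varepsilon_0$.
Write $r_{ij}=p_{ij}+q_{ij}$, where
\[
q_{ij}=\|v_i-v_j\|^2,\qquad p_{ij}=a_i^T\hat y_j+\hat y_i^Ta_j,\qquad
a_i=(2y_i^Tv_i,\,-2v_i).
\]
Let $\|p\|_W^2=\frac1n\sum_{i,j}W_{ij}p_{ij}^2$ and
$T=\frac1n\sum_ia_i\hat y_i^T$. Using (\ref{graph}) for the two squares
and for the cross term, we obtain
\[
\|p\|_W^2\ge cD^2+2\tr(T^2)-Km^{-1/3}D^2 .
\]
The matrix $T$ is block triangular with symmetric diagonal blocks, so
$\tr(T^2)\ge0$. Also, $\|p\|_W\le KD$ and
$\|q\|_W\le K\varepsilon_0D$. Thus, for small $\varepsilon_0$, both
$f(x^\ell)$ and $e_\ell$ are comparable with $D^2$. Moreover,
$\nabla f^Tv=2\langle r,r+q\rangle_W\ge f$, and hence
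\begin{equation} \label{pl}
n\|\nabla f(x^\ell)\|^2\ge cf(x^\ell).
\end{equation}

Under the second hypothesis, the whole cycle takes place in the region
$\max_i\|v_i\|\le\varepsilon_0$. There, by (\ref{graph}),
\[
\nabla_{ii}^2f=\frac8n\sum_jW_{ij}
\left(2(x_i-x_j)(x_i-x_j)^T+r_{ij}I\right)\succeq\frac cnI .
\]
This proves the first inequality. Let
$s_j=\|x_j^{\ell+1}-x_j^\ell\|$. Since $\nabla_if$ vanishes right after
the update of $x_i$, we have
$\|\nabla_if(x^\ell)\|\le\frac Kn(s_i+\sum_jW_{ij}s_j)$. So,
$\|\nabla f(x^\ell)\|\le\frac Kn\|x^{\ell+1}-x^\ell\|$. The second
inequality now follows from the first one and (\ref{pl}).
\end{pro}

We can now prove the main result.

\begin{teo} \label{main}
Let $d\ge1$ and $\gamma\in(0,1)$ be fixed, and suppose that
Assumptions~\ref{acloud}, \ref{adata}, and~\ref{ascale} hold. There
exist $c>0$ and $\ell_0$, which only depend on $d$, $\gamma$, and
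$\pi$, such that, with probability tending to one as $n\to\infty$, the
iterates of Algorithm~\ref{cda}.1 satisfy:
\begin{description}
\item[(i)] $\dist_2(x^1)^2\le n^{-\gamma/5}$;
\item[(ii)] $\dist_\infty(x^\ell)\le\exp(-c\ell)$ for all
  $\ell\ge\ell_0$;
\item[(iii)] $x^\ell$ converges to an isometric copy of
  $(y_1,\dots,y_n)$, which is a global minimizer of (\ref{problem}).
\end{description}
\end{teo}

\begin{pro}
Part (i) is Theorem~\ref{onecycle}. Since $x^1$ is bounded, it gives
$e_1\le Km^{-1/5}$. By Theorem~\ref{smoothing}, $e_\ell\le Km^{-1/5}$
for $\ell\le k+1$. We claim that $e_\ell\le m^{-1/10}$ for all
$\ell\ge1$. Let $\ell>k+1$ and assume the claim for smaller indices. By
Theorem~\ref{smoothing}, $\dist_\infty(x^\ell)$ and
$\dist_\infty(x^{k+1})$ are at most $\varepsilon_0$. Step~3 does not
increase $f$, so Theorem~\ref{local} gives
\[
e_\ell\le Kf(x^\ell)\le Kf(x^{k+1})\le Ke_{k+1}\le Km^{-1/5},
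\]
with constants that do not depend on $\ell$. This proves the claim.

By Theorems~\ref{smoothing} and~\ref{local},
$f(x^{\ell+1})\le(1-c)f(x^\ell)$ for all $\ell\ge k+1$. Therefore,
$\dist_\infty(x^{\ell+k})^2\le Ke_\ell\le K(1-c)^\ell m^{-1/5}$, which
implies (ii). The norms $\|x^{\ell+1}-x^\ell\|$ also decrease
geometrically, and (iii) follows.
\end{pro}

A cycle solves $n$ subproblems in $d$ variables, whose coefficients are
computed with $O(nm)$ operations in total. So, on the event of
Theorem~\ref{main}, precision $\varepsilon\in(0,1/2)$ at every point
requires $O(n\log(1/\varepsilon))$ subproblems and
$O(n^{1+\gamma}\log(1/\varepsilon))$ additional arithmetic operations.

\section{Discussion} \label{discussion}

\begin{enumerate}

\item Global optimality of each subproblem is not enough for our
  argument. If $x=\|y\|u$, with $u$ uniform on the unit sphere and
  independent of $y$, then $M=0$ and $C$ is a multiple of $I$. This
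  pair satisfies all the hypotheses of Theorem~\ref{rigid} except the
  nonsingularity of $M$, and it is the state in which the first visited
  points find themselves. Theorem~\ref{growth} shows that the method
  leaves all the states with singular $M$ within a vanishing fraction
  of a cycle.

\item Reflections appear in~\cite{aabmm} as a heuristic for escaping
  from local minimizers. In Algorithm~\ref{cda}.1 they are never tried
  explicitly, since a global minimizer is at least as good as any of
  its reflections. The inequality $J_e\ge H_e/2$ shows that this
  advantage accumulates along the iterations.

\item Assumption~\ref{adata} can be met from data in which each
  distance is known independently with probability $p\ge4m/n$. Write
  $p=1-(1-p')^2$. Assign each known distance to one or both of its
  endpoints at random, so that the ordered pairs are selected
  independently with probability $p'$. W.h.p., every point receives at
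  least $m$ partners. It then draws the pattern of repetitions and
  self-references of a uniform list, and fills this pattern with
  distinct random partners.

\item Some restrictions should be kept in mind. The result is
  asymptotic, and its constants are not explicit. It uses
  $n^{1+\gamma}$ distances, which is more than spectrally initialized
  methods need. The rule that each point uses only its own list in the
  first cycle provides the independence required in Theorem~\ref{ode}.
  We have not proved the result without this rule, nor for other values
  of $\lambda$. Finally, the protein instances of~\cite{aabmm} contain
  only short distances, and they do not satisfy Assumption~\ref{adata}.

\end{enumerate}

\section{Conclusions} \label{concl}

For randomly sampled exact distances and clouds that do not concentrate
near hyperplanes, solving the one-point subproblems globally is enough
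to solve the distance geometry problem globally, with high probability,
in its true dimension. Properly scaled noise is an adequate initial
point, and the global part of the work is finished after one cycle.

Three questions remain open. The first is whether lists of
polylogarithmic length suffice. The second is whether the first cycle
may use every known distance at both of its endpoints. The third is
whether a similar mechanism operates when only short distances are
available, where the order in which the points are visited is likely to
matter.

\begin{thebibliography}{99}

\bibitem{aabmm} V. S. Amaral, R. Andreani, E. G. Birgin,
D. S. Marcondes, and J. M. Mart\'{\i}nez, On complexity and convergence
of high-order coordinate descent algorithms for smooth nonconvex
box-constrained minimization, arXiv:2009.01811.

\bibitem{bh} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des
op\'erateurs angle-born\'es et $n$-cycliquement monotones,
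\textit{Israel Journal of Mathematics} 26, 1977.

\bibitem{bsl} A. Beck, P. Stoica, and J. Li, Exact and approximate
solutions of source localization problems, \textit{IEEE Transactions on
Signal Processing} 56, 2008.

\bibitem{br} R. N. Bhattacharya and R. Ranga Rao, \textit{Normal
Approximation and Asymptotic Expansions}, Wiley, 1976.

\bibitem{ccfm} Y. Chen, Y. Chi, J. Fan, and C. Ma, Gradient descent
with random initialization: fast global convergence for nonconvex phase
retrieval, \textit{Mathematical Programming} 176, 2019.

\bibitem{doubling} C. Criscitiello, Doubling the dimension yields a
benign landscape for the squared-stress, arXiv:2608.16799.

\bibitem{cmrb} C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal,
Sensor network localization has a benign landscape after
low-dimensional relaxation, arXiv:2507.15662.

\bibitem{gns} R. Gheissari, C. M. Newman, and D. L. Stein,
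Zero-temperature dynamics in the dilute Curie--Weiss model,
\textit{Journal of Statistical Physics} 172, 2018.

\bibitem{ghosh} I. Ghosh, A. Tasissa, and C. K\"ummerle,
Sample-efficient geometry reconstruction from Euclidean distances using
non-convex optimization, arXiv:2410.16982.

\bibitem{hall} P. Hall, \textit{The Bootstrap and Edgeworth Expansion},
Springer, 1992.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of
bounded random variables, \textit{Journal of the American Statistical
Association} 58, 1963.

\bibitem{lisun} Y. Li and X. Sun, Euclidean distance matrix completion
via asymmetric projected gradient descent, arXiv:2504.19530.

\bibitem{ms} D. Monderer and L. S. Shapley, Fictitious play property
for games with identical interests, \textit{Journal of Economic Theory}
68, 1996.

\bibitem{more} J. J. Mor\'e, Generalizations of the trust region
problem, \textit{Optimization Methods and Software} 2, 1993.

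\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Matching
is as easy as matrix inversion, \textit{Combinatorica} 7, 1987.

\bibitem{nakata} M. Nishijima and K. Nakata, A block coordinate descent
method for sensor network localization, arXiv:2010.01287.

\bibitem{smith} C. Smith, H. Cai, and A. Tasissa, Riemannian
optimization for non-convex Euclidean distance geometry with global
recovery guarantees, arXiv:2410.06376.

\bibitem{song} M. Song, D. Gon\c{c}alves, W. L. Jung, C. Lavor,
A. Mucherino, and H. Wolkowicz, On the local and global minimizers of
the smooth stress function in Euclidean distance matrix problems,
preprint, 2024.

\bibitem{stein} E. M. Stein, \textit{Harmonic Analysis}, Princeton
University Press, 1993, Chapter VIII.

\bibitem{takane} Y. Takane, F. W. Young, and J. de Leeuw, Nonmetric
individual differences multidimensional scaling: an alternating least
squares method with optimal scaling features, \textit{Psychometrika}
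42, 1977.

\bibitem{tasissa} A. Tasissa and R. Lai, Exact reconstruction of
Euclidean distance geometry problem using low-rank matrix completion,
\textit{IEEE Transactions on Information Theory} 65, 2019.

\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of
random matrices, \textit{Foundations of Computational Mathematics} 12,
2012.

\bibitem{tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and
B. Recht, Low-rank solutions of linear matrix equations via Procrustes
flow, \textit{Proceedings of ICML}, 2016.

\bibitem{yanzhao} L. Yan and H. Zhao, One extra dimension suffices for
the complete-graph squared-stress, arXiv:2610.06531.

\end{thebibliography}

\end{document}
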